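# Distributed Simulation of Parametric Models: Exact Samples at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players holding independent samples from an unknown distribution send $\ell$ bits each to a referee, who must output $N$ independent samples with exactly that distribution. We determine the optimal expected number of players per sample as $N\to\infty$, constant included, at every interior parameter of every fixed regular model. Regularity means a compact convex parameter set, a smooth log-density with exponentially integrable derivatives, identifiability, and nonsingular Fisher information. The optimum is a min-max ratio of Kullback–Leibler divergences. Two rounds attain it, and no sequentially interactive protocol does better. For zero-field Ising models of bounded width and one-bit messages, it is of the order of the number of edges.

The result follows from a general theorem on exact conversion between two regular models. When sample size is measured in expectation, the data processing inequality for pairs of parameters is the only asymptotic obstruction. In particular, we obtain the optimal amortized rate of Bernoulli factories for all $C^3$ functions from a compact subinterval of $(0,1)$ to $(0,1)$.

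## I. Introduction

Acharya, Canonne, and Tyagi [1] introduced *distributed simulation* as a general route to inference under communication constraints. Each player observes one sample from an unknown distribution and sends $\ell$ bits. The referee turns these messages into exact samples and runs a centralized procedure on them. For arbitrary distributions on $k\ge2^\ell$ symbols, they showed that one sample costs $\Theta(k/2^\ell)$ players in expectation.

This guarantee is exponential in the number of variables for a graphical model, and it gives nothing for continuous data. Such models have far fewer parameters than symbols, which suggests the following question.

> *Given a statistical model, how many $\ell$-bit players does one exact sample cost?*

There is a natural lower bound. Suppose the players' channels shrink the divergence between two members of the model by a factor $\kappa$. Then at least $\kappa$ players per sample are needed to restore it. This argument compares two distributions at a time, whereas an exact simulator must reproduce every probability under a continuum of distributions at once. We show that the bound is nevertheless attained when many samples are simulated together.

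### A. Main results

Let $(p_\theta)_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$ compact and convex, be *regular* in the sense of Definition 1. Examples are minimal exponential families with $\Theta$ in the interior of the natural parameter space, and positive $C^3$ families on a finite alphabet that are identifiable and have nonsingular Fisher information.

For a finite list $\mathbf W=(W_1,\dots,W_b)$ of $\ell$-bit channels and an interior point $\theta$, put
$$
\kappa_{\mathbf W}(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{D(p_\theta\|p_{\theta'})}{\frac1b\sum_{j=1}^bD(W_jp_\theta\|W_jp_{\theta'})},\qquad \kappa^*(\theta)=\inf_{\mathbf W}\kappa_{\mathbf W}(\theta).
$$
A protocol is *exact* if its output has law $p_\theta^{\otimes N}$ for every $\theta\in\Theta$. It uses a random number $\tau$ of players.

**Theorem 1.** *Fix a regular model and $\ell\ge1$.*

1. *Every exact protocol, even a sequentially interactive one with public coins, has $\mathbb E_\theta\tau\ge\kappa^*(\theta)N$ for all $N$ and all interior $\theta$.*
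2. *There is one sequence of exact two-round private-coin protocols for which $\mathbb E_\theta\tau/N\to\kappa^*(\theta)$ at every interior $\theta$.*
3. *Suppose the players cycle through a fixed list $\mathbf W$ without interaction, and the messages of one cycle form a regular model. Then the optimal cost is $(\kappa_{\mathbf W}(\theta)+o(1))N$, attained at all interior $\theta$ simultaneously.*

Behind Theorem 1 is a statement that does not involve communication.

**Theorem 2.** *Let $(r_\theta)$ be a regular model and $(p_\theta)$ a smooth model (Definition 1) on the same $\Theta$. There are procedures that read $\tau$ samples of $r_\theta$ and output a sample of exact law $p_\theta^{\otimes N}$, for every $\theta\in\Theta$, such that*
$$
\lim_{N\to\infty}\frac{\mathbb E_\theta\tau}N=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{D(p_\theta\|p_{\theta'})}{D(r_\theta\|r_{\theta'})}
$$
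*at every interior $\theta$. No exact procedure has a smaller value of $\mathbb E_\theta\tau/N$, for any $N$.*

For example, let $0<a<b<1$ and let $f:[a,b]\to(0,1)$ be $C^3$. Turning coins of unknown bias $\theta\in[a,b]$ into coins of bias $f(\theta)$ costs, at interior $\theta$, asymptotically exactly
$$\sup_{\theta'\ne\theta}\ \frac{D(\mathrm{Ber}(f(\theta))\,\|\,\mathrm{Ber}(f(\theta')))}{D(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(\theta'))}$$
tosses per output coin.

We evaluate the formula for a standard high-dimensional model. The zero-field Ising model of width $\beta>0$ on a graph $([n],E)$ consists of the distributions
$$p_\theta(\sigma)\propto\exp\Big(\sum_{ij\in E}\theta_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{\pm1\}^n,\qquad \max_i\sum_j|\theta_{ij}|\le\beta .$$

**Theorem 3.** *(a) Let $\ell=1$ and let $\mathbf W$ list the edge products $\sigma_i\sigma_j$. For every graph and every $\beta>0$,*
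$$|E|\le\kappa^*(\theta)\le\kappa_{\mathbf W}(\theta)\le2(1+2\beta)^2e^{4\beta}|E| .$$
*(b) On the complete graph with $\beta\ge n^22^n$ and $n$ large, $\kappa^*(0)\ge2^{cn-\ell}$ for an absolute constant $c>0$.*

Part (a) needs no high-temperature assumption, and replaces the cost $O(2^n)$ given by [1]. Part (b) shows that dimension alone does not determine the cost. It also shows that exactness can have an exponential price, since $\binom n2+o(1)$ players per sample suffice at $\theta=0$ if a vanishing total variation error is allowed (Remark 1).

**Table I.** Players per exact sample as $N\to\infty$.

| Model | Message | Cost |
|---|---|---|
| Any regular model | $\ell$ bits | exactly $\kappa^*(\theta)$, at least $d/(2^\ell-1)$ |
| All $k$-ary distributions, $2^\ell<k$, at full support | $\ell$ bits | exactly $k/(2^\ell-1)$ |
| $\mathcal N(\theta,I_d)$, $\Theta$ compact and convex | 1 bit | between $d$ and $2d$ |
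| Zero-field Ising, bounded width | 1 bit | order of the number of edges |

The model is fixed as $N$ grows. We do not quantify how the $o(1)$ terms depend on it, and we make no claim about computational efficiency.

### B. Proof techniques

*An approximate converter.* A pilot sample locates $\theta$ near a point $\theta_0$. At $\theta_0$ we couple the score of the source sample with the score of the target sample plus Gaussian noise. Near $\theta_0$, the resulting output density is correct up to a factor $1\pm N^{-1/3}$. Far from $\theta_0$, it does not exceed the target density. This is where the divergence ratio enters.

*Removing the error.* We cancel the local error by rejection with a coin whose bias depends on $\theta$. The bias is close to one, so the coin costs $o(N)$ samples. The mass still missing is smaller than every power of $N$, and a rarely used branch supplies it. Both corrections use one lemma, which samples exactly from a family varying at scale $1/s$ with $O(s^2)$ observations.

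### C. Related prior work

The closest work is [1]. Lower bounds for particular tasks under communication constraints appear in [2, 3, 4], and the trace bound in Section VI is from that literature. Reverse data processing inequalities for a single pair of distributions are studied in [18].

Bernoulli factories go back to Keane and O'Brien [12]. Nacu and Peres [17] and Holtz, Nazarov, and Peres [10] related their running time to smoothness. Lemma 3 adapts the geometric mixtures of [12] and the Bernstein approximations of [10, 17] to densities, with the dependence on scale that we need. Huber [11] and Mendo [14] gave order-optimal factories for special classes of functions. The lower bound in [14] is the limit $\theta'\to\theta$ of our formula.

Exact comparison of experiments is due to Blackwell [5]. With fixed sample sizes and finitely many parameters, it is governed in large samples by whole families of Rényi-type divergences [16, 7]. Approximate comparison is governed locally by Fisher information [13], and our coupling of scores follows an idea from that theory [9]. Theorem 2 concerns exact comparison with a random sample size and a continuum of parameters. Its converse is the standard argument of sequential analysis [6, 15], and $\kappa^*$ has the form of Chernoff's design criterion [6]. The new part is achievability.

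### D. Relation to minimally contracting hashing

The authors of [1] proposed, as a heuristic, choosing the channels that contract chi-square distances the least. Theorem 1 makes a version of this idea exact for simulation. The relevant distance is Kullback–Leibler divergence, and the contraction must be measured against the whole model.

### E. Organization

Sections II and III give definitions. Section IV proves Theorem 2, and Section V proves Theorem 1. Section VI contains the applications. Two auxiliary estimates are in the appendix.

## II. Notation and preliminaries

Divergences are in nats, $|\cdot|$ is the Euclidean norm, and $L=2^\ell$. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. Sample spaces are standard Borel.

**Definition 1.** A model $p$ is *smooth* if it has positive densities $p_\theta$ for $\theta$ in an open convex set $O\supset\Theta$, the map $\theta\mapsto\ln p_\theta(x)$ is $C^3$, and
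$$M(x)=1+\sup_{\theta\in O}\max_{1\le|\alpha|\le3}|\partial^\alpha\ln p_\theta(x)|$$
satisfies $\sup_{\theta\in O}\mathbb E_\theta e^{cM}<\infty$ for some $c>0$. It is *regular* if, in addition, $\theta\mapsto p_\theta$ is injective on $\Theta$ and the Fisher matrix $I_p(\theta)$ is positive definite on $\Theta$.

The moment condition permits differentiation under the integral. Passing a smooth model through a channel with finitely many outputs gives a smooth model, after deleting null outputs and shrinking $O$.

To treat divergence and Fisher information together, consider the compact set
$$K=\{(\theta,u,t):\theta\in\Theta,\ |u|=1,\ t\ge0,\ \theta+tu\in\Theta\}.$$
Put $J_p(\theta,u,t)=D(p_\theta\|p_{\theta+tu})/t^2$ for $t>0$, and $J_p(\theta,u,0)=\frac12u^\top I_p(\theta)u$. Taylor's formula gives
$$J_p(\theta,u,t)=-\int_0^1(1-s)\,\mathbb E_\theta\big[u^\top\nabla^2\ln p_{\theta+stu}(X)\,u\big]\,ds.\tag{1}$$
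So $J_p$ is continuous, and $p$ is regular exactly when $J_p>0$ on $K$. Define
$$\kappa_{r\to p}(\theta)=\sup_{u,t}\frac{J_p(\theta,u,t)}{J_r(\theta,u,t)} .$$
At interior $\theta$ this equals the supremum in Theorem 2.

**Lemma 1.** *Let $p$ be smooth and $r$ regular.*

*(a) $\kappa_{r\to p}$ is continuous on $\Theta$.*

*(b) Let $U_\gamma$ be the open $\gamma$-neighborhood of $\Theta$, and put*
$$\kappa_\gamma(\theta_0)=\sup_{\theta'\in U_\gamma\setminus\{\theta_0\}}\frac{D(p_{\theta_0}\|p_{\theta'})}{D(r_{\theta_0}\|r_{\theta'})}.$$
*For small $\gamma$, the model $r$ is regular on $\overline{U_\gamma}$. Moreover, $\kappa_\gamma(\theta_0)\le\kappa_{r\to p}(\theta)+\epsilon(\gamma)$ whenever $\theta\in\Theta$ and $|\theta_0-\theta|<\gamma$, where $\epsilon(\gamma)\to0$ as $\gamma\to0$.*

*(c) For each $\epsilon\in(0,1)$, some finite partition of the sample space induces a model $r'$ with $J_{r'}\ge(1-\epsilon)J_r$.*

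*Proof.* (a) Upper semicontinuity follows from compactness of $K$. Lower semicontinuity holds because the Fisher quotients, and the divergence ratios for fixed $\theta'\ne\theta$, are continuous in $\theta$.

(b) Take a triple $(\theta_0,u,t)$ with $|\theta_0-\theta|\le\gamma$ and $\theta_0+tu\in\overline{U_\gamma}$. It is within $O(\sqrt\gamma)$ of a triple in $K$ based at $\theta$. Indeed, if $t\le\sqrt\gamma$ we use $(\theta,u,0)$, and otherwise we project the endpoint onto $\Theta$. Both claims follow from uniform continuity of $J_p$ and $J_r$, together with $\min_KJ_r>0$.

(c) Along increasing finite partitions that generate the $\sigma$-field, divergence and Fisher information increase to their unquantized values. By Dini's theorem, $J_{r'}\to J_r$ uniformly on $K$. ∎

Call a nonnegative $C^3$ function $f$ *$s$-tame* if $|\partial^\alpha f|\le s^{|\alpha|}f$ for $1\le|\alpha|\le3$. Sums of $s$-tame functions are $s$-tame. The product of an $s$-tame and an $s'$-tame function is $(s+s')$-tame.

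We also use a standard interpolation inequality. On a cube or ball of size $h$,
$$|f|\le A\ \text{ and }\ \max_{|\alpha|=3}|\partial^\alpha f|\le Ah^{-3}\quad\Longrightarrow\quad|\partial^\alpha f|\le CAh^{-|\alpha|}\ \ (|\alpha|\le3),\tag{2}$$
where $C$ depends only on the dimension. It follows from Taylor's formula and the equivalence of norms on quadratic polynomials.

## III. The setup: communication and simulation protocols

Players $1,2,\dots$ hold independent samples of $p_\theta$. Player $t$ passes its sample through a channel $W_t$ with $L$ outputs and sends the result to the referee.

- In a *sequentially interactive* protocol, $W_t$ may depend on public coins and on earlier messages.
- In a *cyclic* protocol, the players run repeatedly through a fixed list $\mathbf W$. This is a private-coin simultaneous message protocol.
- In a *two-round* protocol, a first group of players uses a fixed list. Their messages determine the list used by the remaining players.

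The referee reads messages in order and can sample from any known distribution. After $\tau$ messages it outputs $N$ points.

**Definition 2.** A protocol is *exact* if, for every $\theta\in\Theta$, it stops almost surely and its output has law $p_\theta^{\otimes N}$. Its *cost* at $\theta$ is $\mathbb E_\theta\tau$.

For $N=1$ this is the Las Vegas form of simulation in [1].

One cycle through $\mathbf W=(W_1,\dots,W_b)$ yields a sample of $r^{\mathbf W}_\theta=\bigotimes_jW_jp_\theta$. We set $\kappa_{\mathbf W}=b\,\kappa_{r^{\mathbf W}\to p}$, which extends the earlier definition to boundary points. We call $\mathbf W$ *identifying* if $r^{\mathbf W}$ is regular. Such lists exist for every regular $p$: apply Lemma 1(c) to $p$ and list the indicators of the cells.

## IV. Exact conversion

### A. The lower bound

**Lemma 2.** *Suppose a protocol outputs $p^{\otimes N}$ under $p$ and $q^{\otimes N}$ under $q$. Then*
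$$N\,D(p\|q)\le\mathbb E_p\sum_{t=1}^\tau D(W_tp\|W_tq).$$

*Proof.* Stop the protocol after $T$ messages, with output $\bot$ if it has not finished. By the chain rule and data processing, the divergence between the two output laws is at most the right side. Let $T\to\infty$ and use lower semicontinuity of divergence. ∎

The same argument gives $N\,D(p_\theta\|p_{\theta'})\le\mathbb E_\theta\tau\cdot D(r_\theta\|r_{\theta'})$ in the setting of Theorem 2. It remains to prove the following.

**Theorem 4.** *If $p$ is smooth and $r$ is regular, there are exact procedures with $\mathbb E_\theta\tau\le(\kappa_{r\to p}(\theta)+o(1))N$, uniformly over $\theta\in\Theta$.*

By Lemma 1(c) and a diagonal argument, we may assume that $r$ has a finite alphabet $[m]$. Fix a small $\gamma>0$ and write $U=U_\gamma$. In the rest of this section, constants may depend on $p$, $r$ and $\gamma$, and $N$ is large.

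### B. Sampling from a tame family

**Lemma 3.** *Let $(F_\theta)_{\theta\in U}$ be probability densities such that $\theta\mapsto F_\theta(x)$ is $s$-tame for every $x$, where $s\ge1$. There is a procedure that, for every $\theta\in\Theta$, samples exactly from $F_\theta$ using at most $Cs^2$ samples of $r_\theta$ in expectation.*

*Proof.* We first pass to a cube. The map $\theta\mapsto r_\theta\in[0,1]^m$ is an injective immersion, so it has local $C^3$ left inverses. Glue these and a constant map by a partition of unity. Since $U$ is convex, we obtain a $C^3$ map $\pi:[0,1]^m\to U$ with $\pi(r_\theta)=\theta$ on $\Theta$.

The family $F_{\pi(y)}$ is $Cs$-tame, and a source sample provides a coin of bias $r_\theta(z)$ for any chosen $z$. So it suffices to treat an $s$-tame family $(F_y)_{y\in[0,1]^m}$, given coins of biases $y_1,\dots,y_m$. From here on, $C$ and $C_1$ depend only on $m$.

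Toss each coin $n\ge3s^2$ times and let $\hat y$ be the vector of frequencies. Put $B_nF_y=\mathbb EF_{\hat y}$. We can sample from $B_nF_y$ with $mn$ tosses.

Tameness gives $F_{y'}\le e^{s\|y'-y\|_1}F_y$. By Taylor's formula and Hoeffding's inequality,
$$|B_nF_y-F_y|\le\tfrac12s^2F_y\,\mathbb E\big[\|\hat y-y\|_1^2e^{s\|\hat y-y\|_1}\big]\le C\frac{s^2}nF_y.\tag{3}$$
For $|\alpha|=3$, the derivative formula for Bernstein polynomials reads
$$\partial^\alpha B_nF_y=\prod_z\frac{n!}{(n-\alpha_z)!}\cdot\mathbb E\big[(\Delta^\alpha F)_{Y/n}\big].$$
Here $\Delta^\alpha$ is the forward difference with step $1/n$, and the $Y_z\sim\mathrm{Bin}(n-\alpha_z,y_z)$ are independent. The difference is $n^{-3}$ times an average of third derivatives near $Y/n$. Hence
$$|\partial^\alpha B_nF_y|\le Cs^3F_y.\tag{4}$$

Let $\epsilon\in(0,1)$. Take $n=O(s^2/\epsilon)$ large enough that (3) is at most $\epsilon F_y/2$. Define $F'$ by
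$$F=(1-\epsilon)B_nF+\epsilon F'.$$
Then $F'=F+(1-\epsilon)(F-B_nF)/\epsilon$ is a probability density lying between $F/2$ and $3F/2$. By (4), its third derivatives are at most $Cs^3F/\epsilon$.

Apply (2) on a subcube of side $\epsilon^{1/3}/s$ containing $y$. On this subcube $F$ varies by a bounded factor. It follows that $F'$ is $C_1\epsilon^{-1/3}s$-tame. Fix $\epsilon$ so that $C_1^2\epsilon^{1/3}\le1/2$.

Iterating gives densities $F^{(j)}$ with
$$F=\sum_{j\ge0}(1-\epsilon)\epsilon^jB_{n_j}F^{(j)},\qquad n_j=O\big(s^2(C_1^2\epsilon^{-2/3})^j\big).$$
The identity holds because the remainder after $j$ steps has mass $\epsilon^j$. Choose $j$ with probability $(1-\epsilon)\epsilon^j$ and sample from the $j$th term. The expected number of tosses is $O(s^2\sum_j2^{-j})$. ∎

### C. An approximate converter

Write $Q_\theta=p_\theta^{\otimes N}$, and set
$$\Lambda=\ln N,\qquad\delta=N^{-1/3},\qquad\rho=\Lambda^2/\sqrt N,\qquad S=\Lambda^4\sqrt N.$$

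**Lemma 4.** *Let $\theta_0\in U$ and $n=\lceil(\kappa_\gamma(\theta_0)+\gamma)N\rceil$. There are a set $\mathcal G$ of $N$-tuples and a randomized map from $n$ source samples to $\mathcal G\cup\{\bot\}$ whose output under $\theta\in U$ has density $v_\theta(x)Q_\theta(x)$ on $\mathcal G$, where:*

1. *$v_\theta(x)\le1+\delta$ for all $\theta\in U$ and $x\in\mathcal G$;*
2. *if $|\theta-\theta_0|\le2\rho$, then $v_\theta\ge1-\delta$ on $\mathcal G$, and $Q_\theta(\mathcal G^c)\le e^{-\Lambda^4}$;*
3. *$|\partial^\alpha v_\theta(x)|\le CS^{|\alpha|}$ for $|\alpha|\le3$, $\theta\in U$ and $x\in\mathcal G$.*

*The constants do not depend on $\theta_0$.*

*Proof.* Write $h=\theta-\theta_0$ and $R_\theta=r_\theta^{\otimes n}$. We have $n\le CN$, and the choice of $n$ gives
$$nD(r_{\theta_0}\|r_\theta)-ND(p_{\theta_0}\|p_\theta)\ge\gamma ND(r_{\theta_0}\|r_\theta)\ge cN|h|^2\qquad(\theta\in U).\tag{5}$$
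Letting $h\to0$ shows that $\Sigma=nI_r(\theta_0)-NI_p(\theta_0)$ is positive definite. Also $\|\Sigma\|\le CN$.

*Typical samples.* Call $x$ typical if $\sum_iM(x_i)\le CN$ and, for every $\theta\in U$, the gradient and Hessian of $\ln Q_\theta(x)$ are within $\Lambda^3\sqrt N$ of their means under $Q_{\theta_0}$. Define typical source samples in the same way.

Under $\theta_0$, a sample is atypical with probability at most $e^{-c\Lambda^6}$. To see this, apply Bernstein's inequality on a $1/N$-net of $U$. The bound on $\sum_iM(x_i)$ extends the estimate to all of $U$.

*The coupling.* Let $X\sim Q_{\theta_0}$ and $Z\sim R_{\theta_0}$, with scores $\xi(X)$ and $\zeta(Z)$ at $\theta_0$. By Lemma 6 in Appendix A, couple $\xi(X)$ with $G_1\sim\mathcal N(0,NI_p(\theta_0))$. Draw $G\sim\mathcal N(0,\Sigma)$ independently of $(X,G_1)$. Then $G_1+G\sim\mathcal N(0,nI_r(\theta_0))$, and we couple $Z$ to this sum by Lemma 6 again.

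Let $\mathcal E$ be the event that $X$ and $Z$ are typical and
$$|\xi(X)+G-\zeta(Z)|\le2N^{1/10}.$$
Then $\Pr(\mathcal E^c)\le e^{-2\Lambda^5}$. Put
$$\mathcal G=\{x:\Pr(\mathcal E^c\mid X=x)\le e^{-\Lambda^5}\}.$$
Markov's inequality gives $Q_{\theta_0}(\mathcal G^c)\le e^{-\Lambda^5}$. After removing a null set, $G$ has conditional law $\mathcal N(0,\Sigma)$ given every $x\in\mathcal G$.

*The map.* On input $z$, draw $(X,G)$ from its conditional law given $Z=z$. Output $X$ if $\mathcal E$ holds and $X\in\mathcal G$, and output $\bot$ otherwise. A change of measure on the input gives
$$v_\theta(x)=\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\Psi_\theta}\mid X=x\big],\qquad\Psi_\theta=\ln\frac{R_\theta(Z)}{R_{\theta_0}(Z)}-\ln\frac{Q_\theta(X)}{Q_{\theta_0}(X)}.$$

*Distant parameters.* On $\mathcal E$, integrate the gradient bound along the segment from $\theta_0$ to $\theta$ and use (5). This gives $\Psi_\theta\le-cN|h|^2+2\Lambda^3\sqrt N|h|$. Therefore
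$$\Psi_\theta\le-cN|h|^2/2\qquad\text{if }|h|>\Lambda^4/\sqrt N.\tag{6}$$

*Nearby parameters.* If $|h|\le\Lambda^4/\sqrt N$, Taylor's formula gives, on $\mathcal E$,
$$\big|\Psi_\theta-\langle h,G\rangle+\tfrac12h^\top\Sigma h\big|\le C\big(N^{1/10}|h|+\Lambda^3\sqrt N|h|^2+N|h|^3\big)\le\delta/2.\tag{7}$$
Given $X=x$, the variable $\exp(\langle h,G\rangle-\frac12h^\top\Sigma h)$ has mean one and second moment $e^{h^\top\Sigma h}$. Thus (6) and (7) prove claim 1.

For $|h|\le2\rho$ we have $h^\top\Sigma h\le C\Lambda^4$. By Cauchy–Schwarz,
$$v_\theta(x)\ge e^{-\delta/2}\big(1-e^{C\Lambda^4-\Lambda^5/2}\big)\ge1-\delta.$$
Smoothness gives $\chi^2(p_\theta\|p_{\theta_0})\le C|h|^2$ for small $h$. Another use of Cauchy–Schwarz yields $Q_\theta(\mathcal G^c)\le e^{C\Lambda^4-\Lambda^5/2}$. This proves claim 2.

Finally, on $\mathcal E$ we have $|\nabla\Psi_\theta|\le C(N|h|+\Lambda^3\sqrt N)$, and the second and third derivatives of $\Psi_\theta$ are at most $CN$. Hence
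$$|\partial^\alpha v_\theta(x)|\le C\big(N|h|+\Lambda^3\sqrt N\big)^{|\alpha|}v_\theta(x).$$
Claim 3 follows from claim 1 for nearby parameters, and from (6) for distant ones. ∎

### D. The complete protocol

Fix a smooth function $\omega_0:\mathbb R^d\to[0,1]$ that is zero on the unit ball and one outside the ball of radius two. Given $\theta_0$, put $\omega=\omega_0((\theta-\theta_0)/\rho)$. For $x\in\mathcal G$, define the acceptance probability
$$a_\theta(x)=(1-2\delta)\Big[\frac{1-\omega^3}{v_\theta(x)}+(1-2\delta)\omega^3\Big].$$
Lemma 4 gives $1-4\delta\le a_\theta(x)\le1-\delta$. Define the deficit
$$e^{\theta_0}_\theta(x)=\begin{cases}\omega^3w_\theta(x),&x\in\mathcal G,\\1,&x\notin\mathcal G,\end{cases}\qquad w_\theta(x)=1-(1-2\delta)v_\theta(x)\in[\delta,1].$$
These choices satisfy
$$\mathbf 1_{\mathcal G}\,v_\theta a_\theta=(1-2\delta)(1-e^{\theta_0}_\theta).\tag{8}$$

The center $\theta_0$ will come from a pilot sample. Let $e_\theta(x)$ be the mean of $e^{\theta_0}_\theta(x)$ over the pilot, drawn under $\theta$. Put
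$$\eta=e^{-\Lambda^2},\qquad\lambda=(1-\eta)(1-2\delta),\qquad F_\theta=Q_\theta\Big(\frac18+\frac{\lambda e_\theta}\eta\Big).$$

> **Algorithm 1.** Repeat the following trial, with fresh samples, until it returns a value other than $\bot$.
>
> 1. With probability $\eta$, go to step 5.
> 2. Read $\lceil N/\Lambda\rceil$ source samples. In a fixed finite $1/N$-net of $U$, let $\theta_0$ be the point for which $r_{\theta_0}$ is closest to their empirical distribution.
> 3. Run the map of Lemma 4, centered at $\theta_0$, on fresh samples. If it gives $\bot$, return $\bot$.
> 4. Return its output $x$ with probability $a_\theta(x)$, and return $\bot$ otherwise.
> 5. Return a draw from the subprobability density $F_\theta$, or $\bot$ with the remaining probability.

Steps 4 and 5 depend on the unknown $\theta$. The next lemma implements them.

**Lemma 5.** *Steps 4 and 5 can be carried out exactly with fresh source samples. They contribute $o(N)$ to the expected cost of a trial, uniformly on $\Theta$.*

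*Proof. Step 4.* Fix $\theta_0$ and $x$, and let $g=(1-a_\theta(x))/(5\delta)\in[1/5,4/5]$. By Lemma 4 and $1/\rho\le S$, the third derivatives of $g$ are at most $CS^3/\delta$.

Every point of $U$ lies in a ball of radius $\delta^{1/3}/S$ contained in $U$. So (2) shows that $g$ and $1-g$ are $CS\delta^{-1/3}$-tame. With probability $5\delta$, toss a coin of bias $g$ by Lemma 3 and reject on heads. In all other cases accept. The expected cost is
$$O(\delta^{1/3}S^2)=O(N^{8/9}\Lambda^8).$$

*Step 5: mass.* On $U$ we have $|r_\theta-r_{\theta'}|\ge c|\theta-\theta'|$. Hoeffding's inequality therefore gives
$$\Pr\nolimits_\theta(|\theta_0-\theta|>\rho)\le Ce^{-c\Lambda^3}\qquad(\theta\in U).\tag{9}$$
When $|\theta_0-\theta|\le\rho$, the deficit vanishes on $\mathcal G$. By Lemma 4,
$$\int Q_\theta e_\theta\le Ce^{-c\Lambda^3}+e^{-\Lambda^4}\le\eta/8.$$
Thus $F_\theta$ has mass at most $1/4$ for all $\theta\in U$.

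*Step 5: tameness.* The function $w$ is $CS/\delta$-tame. For $|\alpha|=j\le3$, it follows that
$$|\partial^\alpha(\omega^3w)|\le C(S/\delta)^j\omega^{3-j}w\le C(S/\delta)^j(\omega^3w)^{1-j/3}\le C(S/\delta)^j\eta^{-j/3}(\eta+\omega^3w).$$
Since $S/\delta\le N$, the function $\eta/8+\lambda e^{\theta_0}_\theta(x)$ is $CN\eta^{-1/3}$-tame. The probability of each pilot sequence is $CN$-tame. Multiplying and summing over pilots shows that $\eta/8+\lambda e_\theta(x)$ is $CN\eta^{-1/3}$-tame.

To handle the factor $Q_\theta$, split the sample space into shells
$$\mathcal X_j=\Big\{x:jC_0N\le\sum_iM(x_i)<(j+1)C_0N\Big\},\qquad j\ge0.$$
By the exponential moment condition, we can choose $C_0$ so that $Q_\theta(\mathcal X_j)\le e^{-jN}$ on $U$. On $\mathcal X_j$, the function $Q_\theta(x)$ is $C(j+1)N$-tame.

Hence $2^{j+1}\mathbf 1_{\mathcal X_j}F_\theta$ is $s_j$-tame, where $s_j=C(j+1)N\eta^{-1/3}$. Its mass is at most $1/2$. For $j=0$ this was shown above, and for $j\ge1$ the mass is at most $2^{j+2}e^{-jN}/\eta$. Give the remaining mass to $\bot$. That mass is at least $1/2$, so it is also $s_j$-tame.

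Choose $j$ with probability $2^{-j-1}$ and apply Lemma 3. The result has density $F_\theta$. Step 5 is reached with probability $\eta$, so its contribution to the cost is
$$O\Big(\eta\sum_j2^{-j}s_j^2\Big)=O(N^2\eta^{1/3})=o(1).\qquad∎$$

*Proof of Theorem 4.* By (8), the output of one trial has subprobability density
$$\lambda Q_\theta(1-e_\theta)+\eta F_\theta=(\lambda+\eta/8)\,Q_\theta .$$
So the first successful trial has law exactly $Q_\theta$, and a trial succeeds with probability $1-o(1)$.

The pilot costs $o(N)$. By (9) and Lemma 1(b), step 3 costs at most $(\kappa_{r\to p}(\theta)+\epsilon(\gamma)+\gamma+o(1))N$ in expectation. Lemma 5 and Wald's identity give the same bound for the whole algorithm. The $o(1)$ term is uniform in $\theta$, so we can let $\gamma\to0$ slowly with $N$. ∎

This completes the proof of Theorem 2.

**Remark 1 (approximate simulation).** Claim 2 of Lemma 4 uses (5) only to ensure $\Sigma\succeq0$. Replace $\kappa_\gamma(\theta_0)$ by the Fisher quotient $\max_u u^\top I_p(\theta_0)u/u^\top I_r(\theta_0)u$, and run steps 2 and 3 once. The output is within total variation distance $O(N^{-1/3})$ of $Q_\theta$, uniformly on $\Theta$. So the Fisher quotient is an achievable rate for approximate simulation.

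## V. Distributed simulation

We now prove Theorem 1.

*Part 3.* Apply Theorem 4 with source $r^{\mathbf W}$. Each source sample uses $b$ players. Conversely, completing the last cycle in Lemma 2 gives $\mathbb E_\theta\tau+b\ge\kappa_{\mathbf W}(\theta)N$.

*Part 2.* Appending an identifying list to many copies of any given list shows that $\kappa^*$ is the infimum over identifying lists. Their functions $\kappa_{\mathbf W}$ are continuous by Lemma 1(a). By the Lindelöf property, a countable subfamily $\mathbf W^1,\mathbf W^2,\dots$ has the same pointwise infimum.

Fix an integer $H$. In the first round, run $\lceil\sqrt N\rceil$ cycles of $\mathbf W^1$ and compute a minimum-distance estimate $\hat\theta$, which is uniformly consistent. Select the $j\le H$ that minimizes $\kappa_{\mathbf W^j}(\hat\theta)$. Then run the protocol of Part 3 for $\mathbf W^j$ on fresh players.

Every choice of $j$ gives an exact output. By continuity, the cost is at most $(\min_{j\le H}\kappa_{\mathbf W^j}(\theta)+o(1))N$, uniformly in $\theta$. Letting $H\to\infty$ slowly gives $\limsup\mathbb E_\theta\tau/N\le\kappa^*(\theta)$. Part 1 supplies the matching lower bound.

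*Part 1.* Fix an interior $\theta$ with $\mathbb E_\theta\tau<\infty$. Lemma 2 gives
$$\bar J:=\frac1{\mathbb E_\theta\tau}\,\mathbb E_\theta\sum_{i\le\tau}J_{W_ip}(\theta,u,t)\ \ge\ \frac N{\mathbb E_\theta\tau}\,J_p(\theta,u,t)\qquad(t>0).\tag{10}$$
We show that the functions $(u,t)\mapsto J_{Wp}(\theta,u,t)$ are bounded and Lipschitz, uniformly over all $L$-output channels $W$.

Let $P_\theta(z)$ be the probability of message $z$. The derivatives of $\ln P_{\theta'}(z)$ of orders one to three are at most
$$C\,\mathbb E_{\theta'}[M^3\mid z]\le C\big(1+\ln(1/P_{\theta'}(z))\big)^3,$$
by the exponential moment condition. Jensen's inequality gives
$$\ln\frac{P_\theta(z)}{P_{\theta'}(z)}\le C\,\mathbb E_\theta[M\mid z]\le C\big(1+\ln(1/P_\theta(z))\big).$$
Also $\sum_zP_\theta(z)(1+\ln(1/P_\theta(z)))^3\le CL$. The claim now follows from (1).

By the Arzelà–Ascoli theorem, these functions form a precompact family. So $\bar J$ is a uniform limit of averages over finite lists. Since $J_p$ is bounded below, (10) gives $\kappa^*(\theta)\le\mathbb E_\theta\tau/N$. ∎

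## VI. Simulate-and-infer

Running a centralized procedure on the simulated samples gives the following.

**Corollary 1.** *Fix a regular model. Any procedure on $N$ samples can be reproduced, with exactly the same output law, by a two-round $\ell$-bit protocol of cost $(\kappa^*(\theta)+o(1))N$ at each interior $\theta$. The $o(1)$ term does not depend on the procedure.*

In particular, guarantees for unbounded losses and for exponentially small error probabilities carry over unchanged. We now evaluate the cost.

### A. Dimension, the simplex, and Gaussian means

Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of the scores at $\theta$. For any channel with output law $P$, Bessel's inequality gives the known trace bound [2, 4]:
$$\operatorname{tr}(I_p^{-1}I_{Wp})=\sum_{z,j}\frac{(\mathbb E[\phi_j(X)W(z|X)])^2}{P(z)}\le\sum_z\frac{\operatorname{Var}W(z|X)}{P(z)}\le L-1.$$
Since $\kappa_{\mathbf W}\cdot\frac1b\sum_jI_{W_jp}\succeq I_p$, we obtain
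$$\kappa^*(\theta)\ge d/(L-1).\tag{11}$$

*All $k$-ary distributions, $L<k$.* This family is not regular, but Lemma 2 applies to it. By convexity, we may take the channels in that lemma to be deterministic. Fix $p$ of full support, and let $q_x\to0$ while the other coordinates of $q$ stay bounded below. Then $D(Wp\|Wq)/D(p\|q)$ tends to one if $\{x\}$ is a cell of $W$, and to zero otherwise.

A channel has at most $L-1$ singleton cells. Summing over $x$ gives $\mathbb E_p\tau\ge Nk/(L-1)$. Public coins attain this bound: each player reports its sample if it lies in a uniformly random set of $L-1$ symbols.

*Gaussian means, $\ell=1$.* For $\mathcal N(\theta,I_d)$, list the signs of $x_j-\theta_j$. Under a shift $h$, the $j$th sign has divergence $-\frac12\ln(4\Phi(h_j)\Phi(-h_j))$. Comparing the Gaussian measures of a square and its inscribed disk gives $4\Phi(t)\Phi(-t)\le e^{-t^2/2}$. So the divergences sum to at least $|h|^2/4$, and $d\le\kappa^*(\theta)\le2d$.

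### B. Ising models

*Proof of Theorem 3(a).* The lower bound is (11). For the upper bound, put $A=2(1+2\beta)^2e^{4\beta}$. Lemma 7 in Appendix B shows that $I_p\succeq A^{-1}I$ on $\Theta$, so the log-partition function is $A^{-1}$-strongly convex.

Let $\mu$ and $\mu'$ be the vectors of edge correlations at $\theta$ and $\theta'$. Then
$$D(p_\theta\|p_{\theta'})\le\langle\mu'-\mu,\theta'-\theta\rangle-\frac{|\theta'-\theta|^2}{2A}\le\frac A2|\mu'-\mu|^2.$$
By Pinsker's inequality, the bit for edge $e$ has divergence at least $(\mu_e-\mu'_e)^2/2$. Likewise, the Fisher matrices of the edge bits sum to at least $I_p^2\succeq I_p/A$. Thus $\mathbf W$ is identifying and $\kappa_{\mathbf W}\le A|E|$. ∎

Part (b) is a rectangle argument, in the spirit of lower bounds for extended formulations [19]. We use the following theorem of Frankl and Rödl [8]. There is $c_0>0$ such that, for large $t$, if families $\mathcal A,\mathcal S$ of subsets of $[t]$ satisfy $|a\cap x|\ne\lfloor t/4\rfloor$ for all $a\in\mathcal A$ and $x\in\mathcal S$, then $|\mathcal A||\mathcal S|\le2^{(2-c_0)t}$.

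*Proof of Theorem 3(b).* Put $t=n-1$, $l=\lfloor t/4\rfloor$, and $B=2^n$. Associate with $\sigma$ the set $x=\{i\le t:\sigma_i=\sigma_n\}$. For $a\subseteq[t]$, let
$$f_a(\sigma)=(|a\cap x|-l)^2=\frac14\Big(\sum_{i\in a}\sigma_i\sigma_n+|a|-2l\Big)^2,\qquad q_a\propto e^{-Bf_a}.$$
Then $q_a$ is a zero-field Ising distribution of width at most $n^2B$. Recall that $p_0$ is uniform.

If $|a|\ge l$, then $f_a$ has a zero and $\mathbb E_{p_0}f_a\ge|a|/4$. Hence $D(p_0\|q_a)\ge Bl/4-n$. For uniformly random $a$ and large $n$, this gives
$$\mathbb E_aD(p_0\|q_a)\ge B.$$

Now let $T$ be a nonempty cell of a deterministic channel. We have
$$\ln\frac{p_0(T)}{q_a(T)}\le n+B\min_Tf_a,\qquad f_a\le n^2.$$
The Frankl–Rödl theorem gives $p_0(T)\Pr_a(\min_Tf_a>0)\le2^{-c_0t}$. Summing over cells,
$$\mathbb E_aD(Wp_0\|Wq_a)\le n+Bn^2L\,2^{-c_0t}.$$
By convexity, the same bound holds for randomized channels. Every list therefore satisfies
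$$\kappa_{\mathbf W}(0)\ge\frac B{n+Bn^2L\,2^{-c_0t}}\ge2^{cn-\ell}.\qquad∎$$

At $\theta=0$ the edge products are orthonormal, so their list has Fisher quotient $\binom n2$, measured in players. Remark 1 then gives the separation between exact and approximate simulation stated in the introduction.

## Appendix

### A. Gaussian coupling

We use Zaitsev's theorem [20], in the coupling form given by Strassen's theorem. Let $V$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $B$. For each $t>0$, there is a coupling of $V$ with a centered Gaussian $G$ of the same covariance such that
$$\Pr(|V-G|>t)\le C_d\,e^{-t/(C_dB)}.$$

**Lemma 6.** *Let $V$ be a sum of at most $CN$ i.i.d. centered vectors $\xi_i\in\mathbb R^d$ with $\mathbb Ee^{c|\xi_i|}\le C$. For large $N$, it can be coupled with a centered Gaussian $G$ of the same covariance so that $\Pr(|V-G|>N^{1/10})\le e^{-c'\ln^6N}$.*

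*Proof.* Truncate the summands at norm $B=\ln^6N$ and recenter them. The sum changes by more than one with probability at most $CNe^{-cB}$. Its covariance changes from $\Gamma$ to $\Gamma'$, with $\|\Gamma-\Gamma'\|\le1$.

Apply Zaitsev's theorem with $t=N^{1/10}/2$, and write the resulting Gaussian as $\Gamma'^{1/2}g$ with $g$ standard. Set $G=\Gamma^{1/2}g$. Since $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$, the two Gaussians differ by at most $|g|$. A union bound completes the proof. ∎

### B. Fisher information of Ising models

**Lemma 7.** *In a zero-field Ising model of width $\beta$, every $g=\sum_{ij\in E}a_{ij}\sigma_i\sigma_j$ satisfies $\operatorname{Var}g\ge|a|^2/A$, where $A=2(1+2\beta)^2e^{4\beta}$.*

*Proof.* Let $\partial_iF$ be half the difference between the values of $F$ at $\sigma_i=1$ and at $\sigma_i=-1$. For $e=\{i,j\}$, put $\partial_e=\partial_i\partial_j$ and
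$$\psi_e(\sigma)=\frac{\sigma_i\sigma_j}{4\,p_\theta(\sigma_i,\sigma_j\mid\sigma_{[n]\setminus e})}.$$
Then $\mathbb E[\psi_eF]=\mathbb E[\partial_eF]$ for every $F$. In particular, $\mathbb E\psi_e=0$ and $\mathbb E[\psi_eg]=a_e$.

Explicitly,
$$\psi_e=\frac{\sigma_i\sigma_j}4\sum_{y_i,y_j=\pm1}e^{\theta_{ij}(y_iy_j-\sigma_i\sigma_j)}\prod_{l\notin e}e^{c_l\sigma_l},\qquad c_l=(y_i-\sigma_i)\theta_{il}+(y_j-\sigma_j)\theta_{jl}.$$
Put $w_l=2(|\theta_{il}|+|\theta_{jl}|)$ for $l\notin e$, and $w_i=w_j=1$. Each of the four terms is at most $\exp(2|\theta_{ij}|+\sum_{l\notin e}w_l)\le e^{4\beta}$.

For $l\notin e$, the operator $\partial_l$ replaces $e^{c_l\sigma_l}$ by $\sinh c_l$, whose absolute value is at most $w_le^{w_l}$. The operators $\partial_i$ and $\partial_j$ do not increase the supremum norm. Hence
$$\sum_{e'}|\mathbb E[\psi_e\psi_{e'}]|\le e^{4\beta}\sum_{\{l,l'\}}w_lw_{l'}\le\tfrac12e^{4\beta}(2+4\beta)^2=A.$$
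So the Gram matrix of the $\psi_e$ has operator norm at most $A$. For $\psi=\sum_ea_e\psi_e$, Cauchy–Schwarz gives
$$|a|^4=\operatorname{Cov}(g,\psi)^2\le A|a|^2\operatorname{Var}g.\qquad∎$$
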